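# Exponential Lower Bounds for Prescribed Augmentations in the Dual Network Simplex Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best dual network simplex rule of Orlin, Plotkin and Tardos lets the pivots decide where each augmentation ends. We show that this freedom cannot be given up. We construct nondegenerate uncapacitated transshipment problems with $n$ nodes, $m=O(n)$ arcs, polynomially bounded demands and $O(n)$-bit costs that have the following property. Starting from a shortest path tree, the augmentation from the largest excess to the largest deficit can be made possible in the tree, but only after $2^{\Omega(n)}$ pivots, whatever the pivot rule. Raising their deficit threshold from $\Delta/n$ to $\Delta/(n-k)$, where $\Delta$ is the scaling parameter, can raise the number of pivots for one augmentation from at most $m$ to $2^{\Omega(k)}$. Deciding whether a prescribed augmentation can be made possible at all is PSPACE-complete, even with demands in $\{-1,0,1\}$.

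## 1 Introduction

The transshipment problem is one of the few classes of linear programs for which polynomial simplex pivot rules are known. For the dual network simplex method, Orlin, Plotkin and Tardos [14] gave a rule that makes $O(nm\log n)$ pivots on an uncapacitated network with $n$ nodes and $m$ arcs. The rule follows Orlin's excess scaling algorithm [13], and before each augmentation it pivots until the augmenting path lies in the current tree. In a phase with scaling parameter $\Delta$, it picks a node $s$ with excess above $\frac{n-1}{n}\Delta$, and accepts whichever node with deficit above $\Delta/n$ first becomes reachable from $s$. (Large deficits are treated symmetrically.) This takes at most $m$ pivots. The authors leave the second endpoint open because suitable pivots need not exist for a pair chosen in advance.

In this paper we ask whether their result can be strengthened to give the scaling algorithm more control. One might hope to recognize the pairs for which suitable pivots exist, and to serve those pairs with polynomially many pivots. Failing that, one might hope to narrow the set of acceptable endpoints a little. We prove lower bounds against all three improvements. They hold for every pivot rule, on nondegenerate instances, starting from a shortest path tree.

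We give sparse networks in which the augmentation from the largest excess to the largest deficit can be made possible, but only after $2^{\Omega(n)}$ pivots. More generally, replacing the threshold $\Delta/n$ by $\Delta/(n-k)$ can force $2^{\Omega(k)}$ pivots. Thus the threshold cannot be raised to $(1+\epsilon)\Delta/n$ for any fixed $\epsilon>0$. The demands in these networks are polynomially bounded, and the costs have $O(n)$ bits. We also show that recognizing the pairs that can be served is PSPACE-complete, even with demands in $\{-1,0,1\}$. If one tree arc is allowed to carry zero flow, the exponential bound and the hardness extend to reaching a prescribed *optimal* tree. These results limit the technique of [14]. They give no lower bound for reaching an unspecified optimal tree.

Earlier exponential bounds for network simplex methods, beginning with that of Zadeh [15], concern particular pivot rules. So do the results on predicting a simplex path. Disser and Skutella [6] proved NP-hardness for Dantzig's rule on networks. Adler, Papadimitriou and Rubinstein [1] and Fearnley and Savani [7] proved PSPACE-completeness for particular rules on more general linear programs. When the pivots may be chosen freely, Black and Steiner [4] showed that finding a shortest sequence to the optimum of a linear program is NP-hard. Gärtner and Thomas [8] obtained long shortest cycles and a PSPACE-completeness result for abstract cube orientations.

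A superpolynomial lower bound on the diameter of general polytopes has recently been reported; see the account in [3]. Such examples cannot be dual network polyhedra, whose diameter is at most $(n-1)m$ by a result of Borgwardt, Finhold and Hemmecke [5]. On the algorithmic side, Armstrong and Jin [2] improved the running time of [14] for capacitated networks. We know of no published superpolynomial lower bound for a reachable target in a network problem that holds for all pivot rules.

Our construction has two parts. The *core* is a network whose basic prices encode a subset of a weighted ground set. The initial set and the target set have the same weight, and no pivot can decrease this weight. A successful pivot sequence can therefore only add and delete sets of weight zero, and the weights are chosen so that these sets are the moves of a hard puzzle. The puzzle requires moves in both directions, whereas every pivot must improve the objective. The improvement is supplied by two *drivers*, which tilt the objective of the core up and down. Each driver contains a binary counter in the spirit of [6, 15]. The idea of letting such a counter drive a computation appears in [7].

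There are three further sections. Section 2 fixes the terminology and states the known results that we use. Section 3 builds the network. Section 4 supplies the puzzles and derives the lower bounds.

## 2 Preliminaries

In this section we describe the dual network simplex method, mostly in the notation of [14]. A *network* is a strongly connected directed graph $G=(V,E)$ with costs $c$ and demands $b$. The demands sum to zero, all capacities are infinite, and there is no negative cycle. We allow opposite arcs. For a function $\omega$ on nodes we write $\omega(U)=\sum_{v\in U}\omega(v)$.

A *pseudoflow* is a function $f\ge0$ on the arcs. The *excess* $e_f(v)$ is the net flow into $v$ minus $b(v)$. The *deficit* of $v$ is $\max(0,-e_f(v))$.

Given prices $p$, the *reduced cost* of an arc is $c_p(v,w)=c(v,w)+p(v)-p(w)$. The arc is *tight* if its reduced cost is zero. We fix a node $r$ and consider the polytope
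$$P=\{p:\ p(r)=0,\ \ c_p(a)\ge 0\text{ for all }a\in E\}.$$
The dual problem is to maximize $b\cdot p$ over $P$.

A spanning tree $T$ determines prices $p^T$, with $p^T(r)=0$, that make its arcs tight. It also determines a flow $f^T$, possibly negative on some arcs, that meets the demands and vanishes outside $T$. The tree is *dual feasible* if $p^T\in P$, and *optimal* if in addition $f^T\ge0$. A *shortest path tree* from a node $g$ is a dual feasible tree whose arcs all point away from $g$.

A *pivot* deletes from a dual feasible tree an arc $a$ with $f^T(a)<0$. It then adds an arc of least reduced cost among those leaving the component that contains the head of $a$. A tree is *reachable* from $T$ if some sequence of pivots leads to it.

The costs are *generic* if no cycle of the underlying undirected multigraph has signed cost zero. In that case the tight arcs always form a forest and $P$ is simple. Its vertices correspond to the dual feasible trees, and two vertices are adjacent exactly when their trees differ by one exchange.

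Let $T$ and $T'=T-a+a'$ be adjacent, and let $U$ be the component of $T-a$ that does not contain $r$. Then $p^{T'}$ arises from $p^T$ by adding some $\delta\ne0$ on $U$. We say that this step *moves $U$ by $\delta$*. If $U$ contains the head of $a$, then $\delta<0$ and $f^T(a)=b(U)$. Otherwise $\delta>0$ and $f^T(a)=-b(U)$. Therefore
$$\text{the step from }T\text{ to }T'\text{ is a pivot}\iff \delta\, b(U)>0. \tag{1}$$

A network is *nondegenerate* if its costs are generic and $f^T(a)\neq0$ for every arc $a$ of every dual feasible tree $T$.

**Lemma 2.1** Let the costs be generic, and let $T$ and $T'$ be dual feasible. If $f^{T'}$ is positive on $T'\setminus T$, then $T'$ is reachable from $T$ by pivots that keep all arcs of $T\cap T'$.

*Proof:* For all prices $p$ we have
$$b\cdot p^{T'}-b\cdot p=\sum_{a\in T'}f^{T'}(a)\,c_p(a).$$
Hence $p^{T'}$ is the unique maximizer of $b\cdot p$ on the face of $P$ where $T\cap T'$ is tight. Every other vertex of this face has an improving edge in the face, and by (1) such an edge is a pivot. ∎

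An augmentation from $s$ to $t$ is *possible in $T$* if $f$ vanishes outside $T$ and is positive on every backward arc of the tree path from $s$ to $t$. For $f=0$ this means that $T$ contains a directed path from $s$ to $t$. We then say that $T$ *joins $s$ to $t$*.

The next theorem is what the proofs of Lemmas 4.5 and 4.6 in [14] establish. We include the argument because we shall show that its hypothesis is nearly sharp.

**Theorem 2.2** [14] Let $T$ be dual feasible, and let the pseudoflow $f$ vanish outside $T$. Let $D\subseteq V$, and suppose that $e_f(s)$ exceeds the total deficit of the nodes outside $D$. Then at most $m$ pivots make an augmentation from $s$ to some node of $D$ possible.

*Proof:* Let $R$ be the set of nodes to which an augmentation from $s$ is possible, and suppose that $R\cap D=\emptyset$. All tree arcs between $R$ and $V\setminus R$ enter $R$ and have $f=0$. Their $f^T$-values sum to $b(R)=-e_f(R)<0$, so we can pivot on one of them. The set $R$ does not shrink. The leaving arc has its head in $R$, and the entering arc has its head outside $R$. Hence no arc leaves twice. ∎

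Our hardness proof starts from *token jumping*. Here we are given two independent sets of equal size in an undirected graph. The question is whether one can be turned into the other by replacing one vertex at a time, keeping the set independent throughout. The following result rests on the work of Hearn and Demaine [10].

**Theorem 2.3** (see [11, 16]) Token jumping is PSPACE-complete on graphs of maximum degree three.

## 3 Simulating a puzzle by dual simplex pivots

In this section we translate a puzzle on sets into a transshipment problem. The first subsection describes the core, and the second adds the drivers and the demands. The third relates pivot sequences to solutions of the puzzle.

A *toggle system* consists of a finite set $N$, integer weights $\omega$ on $N$, nonempty subsets $S_1,\dots,S_q$ of $N$ called *moves*, and two nonempty proper subsets $A$ and $Z$ of $N$. We require two properties.

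**W1.** A nonempty subset of $N$ has weight zero if and only if it is a move.

**W2.** $\omega(A)=\omega(Z)$.

A *toggle* changes a set $X\subseteq N$ by adding a move disjoint from $X$, or by deleting a move contained in $X$. The *length* $L$ of the system is the least number of toggles that turn $A$ into $Z$, with $L=\infty$ if this is impossible. Its *size* is $\sigma=|N|+\sum_i|S_i|$.

### 3.1 The core

Put $S_0=N\setminus A$. The core has the nodes $r,s,t,g_0,\dots,g_q$, and three nodes $x,x^-,x^+$ for every $x\in N$. We call $x^-$ and $x^+$ *pistons*. We extend $\omega$ by zero to the nodes outside $N$. Let $n_0$ be the number of core nodes, and put $H=20n_0$. The arcs are listed in Figure 1, and $\mu$ denotes their number. The core is strongly connected, and $n_0,\mu=O(\sigma)$.

| Arcs | Nominal costs | Nominal constraints |
|---|---|---|
| $(r,x^-)$ and $(x^-,r)$ | $1$ and $1$ | $-1\le p(x^-)\le 1$ |
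| $(r,x^+)$ and $(x^+,r)$ | $H+1$ and $1-H$ | $H-1\le p(x^+)\le H+1$ |
| $(x,x^-)$ and $(x^+,x)$ | $0$ and $0$ | $p(x^-)\le p(x)\le p(x^+)$ |
| $(r,g_i)$, and $(g_i,x)$ for $x\in S_i$ | $H+2$ and $0$ | $p(x)\le p(g_i)\le H+2$ |
| $(r,s)$, and $(s,x)$ for $x\notin Z$ | $H+2$ and $0$ | $p(x)\le p(s)\le H+2$ |
| $(t,r)$, and $(x,t)$ for $x\in Z$ | $2$ and $0$ | $-2\le p(t)\le p(x)$ |
| $(s,t)$ | $H$ | $p(t)-p(s)\le H$ |

Figure 1: The arcs of the core. Here $x\in N$ and $0\le i\le q$.

The arcs $(x,x^-)$, $(x^+,x)$ and $(s,t)$ form a forest, and they keep their nominal costs. We number the other arcs $1,2,\dots$ and add $2^{-j}/10$ to the cost of the $j$th. The additions total less than $1/10$. The signed cost of a cycle is now never an integer, so the costs are generic.

Let $P_0$ be the price polytope of the core. We call the dual feasible trees of the core *core trees*.

For $X\subseteq N$, let $F_X$ be the face of $P_0$ on which $(x^+,x)$ is tight for $x\in X$ and $(x,x^-)$ is tight for $x\in N\setminus X$. It contains the point $p_X$ defined by
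$$p_X(x^-)=p_X(t)=0,\qquad p_X(x^+)=H,\qquad p_X(g_i)=p_X(s)=H+1,$$
with $p_X=H$ on $X$ and $p_X=0$ on $N\setminus X$.

Call a node *low* if its price is within $3n_0$ of $0$, and *high* if its price is within $3n_0$ of $H$.

**Lemma 3.1** In a core tree every node is low or high. Suppose that a step between adjacent core trees moves $U$ and changes the class of some node. Then it changes the class of every node of $U$, and $U$ contains no piston.

*Proof:* The sets $S_0,\dots,S_q$, $Z$ and $N\setminus Z$ are nonempty, so the constraints keep every price in $[-3,H+3]$. Every arc cost is within $3$ of a multiple of $H$. Summing along tree paths shows that every price is within $3n_0$ of a multiple of $H$, and this multiple must be $0$ or $H$.

A node that changes class moves by at least $14n_0$, while a node that keeps its class moves by at most $6n_0$. All nodes of $U$ move by the same amount. Finally, $x^-$ is always low and $x^+$ is always high. ∎

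For a core tree $C$, let $X(C)$ be the set of high nodes in $N$. If $C$ is a vertex of $F_X$, then $X(C)=X$.

**Lemma 3.2**

(a) The shortest path tree $C^0$ from $g_0$ is a vertex of $F_A$.

(b) Some vertex $C^*$ of $F_Z$ contains $(s,t)$, and one can be found in polynomial time.

(c) Every core tree $C$ that contains $(s,t)$ has $X(C)=Z$.

*Proof:* (a) Let $d$ denote distance from $g_0$. The nodes $x^+$, $s$ and $g_1,\dots,g_q$ are entered only from $r$. Hence no simple path from $g_0$ uses one of the negative arcs $(x^+,r)$, and $d(r)\ge1$.

For $x\notin A$, the path $g_0,x,x^-$ costs less than $1$. The tree therefore enters $x^-$ from $x$ and not from $r$. For $x\in A$, there is no arc $(g_0,x)$. Entering $x$ from $x^+$ costs less than $d(r)+H+2$, and entering it from $s$ or some $g_i$ costs at least that much. So the tree contains $(x^+,x)$.

(b) In $p_Z$, change the price of $s$ to $0$ and the price of $t$ to $H$. The resulting point lies in $F_Z$ and makes $(s,t)$ tight. So the corresponding face is nonempty, and linear programming finds a vertex of it.

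(c) Since $p(t)-p(s)=H$, the node $t$ is high and $s$ is low. The arcs $(x,t)$ force all of $Z$ to be high. The arcs $(s,x)$ force all of $N\setminus Z$ to be low. ∎

Call an edge of $P_0$ *free* if the set $U$ that it moves contains a piston or has $\omega(U)=0$. The drivers will allow us to traverse free edges in either direction.

**Lemma 3.3** If $L<\infty$, then $C^0$ and $C^*$ are connected by a path of fewer than $2^\mu$ free edges.

*Proof:* Consider the face on which a given forest is tight. Every edge of this face moves a union of components of the forest, where isolated nodes count as components. Hence all edges of the face are free, provided that each component contains a piston or has weight zero. This condition holds for every $F_X$.

Let the move $S_i$ be disjoint from $X$. Define a face $F'$ by making $(g_i,x)$ tight for $x\in S_i$, and keeping the conditions of $F_X$ for $x\in N\setminus S_i$. The component $S_i\cup\{g_i\}$ has weight zero, so all edges of $F'$ are free.

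Now modify $p_X$ as follows. Give $g_i$ the price $\tau$. For each $x\in S_i$, put $\eta_x=c(g_i,x)\in(0,1/10)$ and set
$$p(x^-)=\eta_x,\qquad p(x)=\tau+\eta_x,\qquad p(x^+)=H+\eta_x.$$
For $0\le\tau\le H$ this point is feasible and lies in $F'$. It lies in $F_X$ when $\tau=0$, and in $F_{X\cup S_i}$ when $\tau=H$.

Faces that meet share a vertex, and the graph of a face is connected. So free edges connect all vertices of $F_X$ and $F_{X\cup S_i}$. Following a toggle sequence from $A$ to $Z$, we obtain a walk from $C^0$ to $C^*$. There are at most $2^\mu$ core trees, so the walk contains a path of the stated length. ∎

### 3.2 The drivers

A *driver* is specified by a set $W$ of core nodes other than $r$, and by a *strength* $\varphi>0$. It has a *hub* $v_0$, a node $\ell_x$ for every $x\in W$, and *clock nodes* $u_1,v_1,\dots,u_\mu,v_\mu,u_{\mu+1}$. The index of a clock node is its *level*. We write $u_0=r$. The arcs of the driver are the following, in this order.

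1. The arcs $(v_0,\ell_x)$ and $(x,\ell_x)$ for $x\in W$.
2. The arcs $(r,v_0)$ and $(v_0,r)$.
3. The arcs $(\ell_x,r)$ for $x\in W$.
4. For $j=1,\dots,\mu+1$ and each clock node $z$ of level $j$, its *upper arc* $(v_{j-1},z)$ and its *lower arc* $(z,u_{j-1})$.

Put $\Phi=3n_0\varphi$. The nominal demands in the driver are $2\varphi$ at each $\ell_x$, $\Phi$ at each of $u_\mu$ and $v_\mu$, $-2\Phi$ at $u_{\mu+1}$, and zero elsewhere.

The network $G$ consists of the core and two drivers. The *strong* driver acts on the pistons and has strength $\varphi_2=1+\sum_{x\in N}|\omega(x)|$. The *weak* driver acts on all other core nodes except $r$ and has strength $\varphi_1=1/(30n_0)$. For a core node $x\ne r$, let $\varphi(x)$ be the strength of its driver. Its nominal demand is $\omega(x)-\varphi(x)$. The network is strongly connected and has $O(\sigma)$ nodes and arcs.

The actual demand of each node other than $r$ is its nominal demand plus $\varphi_1/|V|$. The demand of $r$ makes the total zero. All nominal demands are multiples of $\varphi_1$. So for a nonempty set $U$ avoiding $r$, the demand $b(U)$ is nonzero, and it has the sign of the nominal demand of $U$ whenever the latter is nonzero. We may therefore use nominal demands to check that a flow is positive or negative.

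Let $M_0$ be the sum of the absolute costs of the core arcs, and put $M=\lfloor 2M_0\rfloor+1$. List the arcs of the weak driver in the above order, followed by those of the strong driver. Give them the costs $M,2M,4M,\dots$.

A *state* of a driver is a set of its arcs consisting of one of the two arcs of every clock node, together with one of the following:

- the arc $(r,v_0)$ and all arcs $(x,\ell_x)$, in which case the driver is *on*;
- the arc $(v_0,r)$ and all arcs $(v_0,\ell_x)$, in which case the driver is *off*.

A core tree and a state of each driver together form a spanning tree of $G$. We call such a tree *regular*.

**Lemma 3.4** Every regular tree is dual feasible. The network $G$ is nondegenerate, and every dual feasible tree of $G$ contains a core tree.

*Proof:* Suppose that a path or cycle uses a driver arc. Then its signed cost has absolute value at least $M-M_0>M_0$. The sign is positive exactly when its most expensive driver arc is traversed forward. This shows that the costs are generic. We have already seen that no tree flow is zero.

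The reduced cost of an arc outside a tree is the signed cost of its fundamental cycle, oriented along the arc. Consider a regular tree. For a core arc the cycle lies in the core, and its cost is positive. For the driver arcs there are four cases.

- The cycle of the unused arc of a clock node $z$ traverses both arcs of $z$ forward. These are its two most expensive arcs.
- The arc $(\ell_x,r)$ is the most expensive arc on its own cycle.
- The unused one of $(r,v_0)$ and $(v_0,r)$ forms a directed cycle with the other.
- If the driver is on, the most expensive arc on the cycle of $(v_0,\ell_x)$ is $(r,v_0)$. If it is off, the most expensive arc on the cycle of $(x,\ell_x)$ is $(v_0,r)$. Both are traversed forward.

Hence regular trees are dual feasible. In particular, $G$ has no negative cycle.

Since the core is strongly connected, feasible prices of two core nodes differ by at most $M_0$. The path between them in a dual feasible tree therefore uses no driver arc. This proves the last claim. ∎

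Let $D_0$ be the state in which the driver is on and all clock nodes use their upper arcs. Let $D^*$ be the state in which it is on, the nodes $u_1,\dots,u_{\mu+1}$ use their lower arcs, and $v_1,\dots,v_\mu$ use their upper arcs.

**Lemma 3.5** Each driver has states $D_1,\dots,D_{2^\mu}=D^*$, off for odd index and on for even index, with the following property. In any regular tree and for $0\le i<2^\mu$, the driver can be taken from $D_i$ to $D_{i+1}$ by pivots that keep the rest of the tree.

*Proof:* Root the tree at $r$. Define the *load* of a clock node, or of the hub, as the total nominal demand of the clock nodes in its subtree. The nominal flow on an upper arc in the tree is the load of its clock node, and on a lower arc it is minus the load. Switching a clock node to its other arc gives an adjacent regular tree. Hence the switch is a pivot if the node has negative load and uses its upper arc, or has positive load and uses its lower arc.

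Suppose that the two nodes of level $j\le\mu$ have loads $\Phi$ and $-\Phi$, in some order. Call the level *settled* if the positive node uses its upper arc and the negative node uses its lower arc. Call it *armed* if the opposite holds for both nodes. A settled level gives $v_{j-1}$ the load $\Phi$ and, if $j>1$, gives $u_{j-1}$ the load $-\Phi$. An armed level gives them the opposite loads.

In $D_0$ the loads of $u_\mu$ and $v_\mu$ are $\Phi$ and $-\Phi$. For $j=\mu,\dots,1$ in turn, switch the negative node of level $j$ to its lower arc. These switches are pivots, and they leave all levels settled. Next switch $u_{\mu+1}$, whose load is $-2\Phi$, to its lower arc. This negates the loads on levels $1,\dots,\mu$, so all these levels become armed.

Read the levels as the digits of a binary number, with an armed level as $1$ and with level $1$ least significant. The number is now $2^\mu-1$. As long as it is positive, we can switch both nodes of the lowest armed level, using two pivots. That level becomes settled. The loads on all lower levels are negated, so those levels become armed. Thus the number decreases by one.

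We obtain $2^\mu$ successive positions of the clock. The load of the hub in these positions is $-\Phi,\Phi,-\Phi,\dots,\Phi$, and the last position is that of $D^*$. None of these pivots depends on whether the driver is on or off.

On reaching each position, turn the driver on if the hub has load $\Phi$, and off otherwise. In the first case the new tree has nominal flow $\Phi$ on $(r,v_0)$ and $2\varphi$ on each $(x,\ell_x)$. In the second case it has nominal flow $\Phi-2\varphi|W|>0$ on $(v_0,r)$ and $2\varphi$ on each $(v_0,\ell_x)$. Lemma 2.1 supplies the required pivots in both cases. ∎

### 3.3 The simulation

Let $T^0$ be the regular tree formed by $C^0$ and the state $D_0$ of both drivers. All its arcs point away from $g_0$, so it is the shortest path tree of $G$ from $g_0$. Let $T^*$ be the regular tree formed by $C^*$ and the state $D^*$ of both drivers.

```
procedure SIMULATE(a path of free edges from C^0 to C*);
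    advance both drivers from D_0 to D_1;
    for each edge of the path, in order, do begin
        if (the edge raises prices and the drivers are off) or
           (the edge lowers prices and the drivers are on)
            then advance both drivers by one state;
        make the exchange of core arcs given by the edge;
    end;
    advance both drivers to D*;
end.
```

Figure 2: Procedure SIMULATE.

**Lemma 3.6** If $L<\infty$, then $T^*$ is reachable from $T^0$.

*Proof:* Apply the procedure in Figure 2 to the path of Lemma 3.3. The path has fewer than $2^\mu$ edges, so the drivers do not run out of states. By Lemma 3.5, it remains to show that the exchanges of core arcs are pivots. Each of them leads from a regular tree to an adjacent regular tree.

Suppose that the free edge moves the set $U$ of core nodes by $\delta$. Then $|\omega(U)|<\varphi(U)$, because either $\omega(U)=0$ or $U$ contains a piston.

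If $\delta>0$, the drivers are on. The set moved in $G$ is $U\cup\{\ell_x:x\in U\}$, and its nominal demand is $\omega(U)+\varphi(U)>0$. If $\delta<0$, the drivers are off. The set moved is $U$, and its nominal demand is $\omega(U)-\varphi(U)<0$. In both cases the exchange is a pivot by (1). ∎

For the converse we must consider all pivot sequences, including those that pass through trees that are not regular.

**Lemma 3.7** Every pivot sequence from $T^0$ to a tree that joins $s$ to $t$ has at least $L$ pivots. In particular, no such sequence exists if $L=\infty$.

*Proof:* By Lemma 3.4, every tree of the sequence contains a core tree $C$. We follow the set $X=X(C)$. Initially $X=A$.

A directed path in a dual feasible tree is a shortest path, and with generic costs shortest paths are unique. Since $(s,t)$ belongs to $T^*$, the last tree of the sequence must also contain $(s,t)$. By Lemma 3.2(c), we have $X=Z$ at the end.

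Consider a pivot that changes $X$. It changes the core tree, so it exchanges two core arcs. Suppose that it moves $U'$ by $\delta$, and let $U$ be the set of core nodes in $U'$. Then $U$ is the set moved by the corresponding edge of $P_0$. By Lemma 3.1, $U$ contains no piston. Moreover, $U\cap N$ is disjoint from $X$ and is added to it if $\delta>0$, and it is contained in $X$ and is deleted from it if $\delta<0$.

The set $U'$ is connected, contains a core node, and contains neither $r$ nor a piston. The strong driver is attached to the rest of $G$ only at $r$ and the pistons, so $U'$ contains none of its nodes. The difference between $b(U')$ and $\omega(U)$ thus comes from the terms $-\varphi_1$ at core nodes, the nodes $\ell_x$ and the clock of the weak driver, and the perturbation. This gives
$$|b(U')-\omega(U)|\le n_0\varphi_1+2n_0\varphi_1+12n_0\varphi_1+\varphi_1<1 .$$
Since $\delta\,b(U')>0$ and $\omega(U)$ is an integer, we have $\delta\,\omega(U)\ge0$. Hence $\omega(X)$ never decreases.

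By W2, $\omega(X)$ must then be constant. So at every change of $X$, the nonempty set $U\cap N$ has weight zero, and by W1 it is a move. Every change of $X$ is therefore a toggle, and at least $L$ changes are needed. ∎

Multiplying the costs by $10\cdot2^\mu$ and the demands by $30n_0|V|$ makes all data integral without affecting the pivots. We have proved the following theorem.

**Theorem 3.8** From a toggle system of size $\sigma$ and length $L$, one can construct in polynomial time a nondegenerate network, a shortest path tree $T^0$, and a dual feasible tree $T^*$ containing an arc $(s,t)$, with the following properties.

(a) The network has $O(\sigma)$ nodes and arcs. Its costs are integers with $O(\sigma)$ bits. Its demands are integers of absolute value $O\big(\sigma^3(1+\sum_x|\omega(x)|)\big)$.

(b) If $L<\infty$, then $T^*$ is reachable from $T^0$.

(c) Every pivot sequence from $T^0$ to a tree that joins $s$ to $t$ has at least $L$ pivots.

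## 4 The Cost of Prescribing an Augmentation

In Section 4.1 we construct toggle systems with polynomially bounded weights, including systems of exponential length. In Section 4.2 we combine them with Theorem 3.8.

### 4.1 Toggle systems with small weights

A *band system* has variables $y_1,\dots,y_q\in\{0,1\}$ and constraints
$$\sum_{i\in Q_j}y_i\in\{\kappa_j,\kappa_j+1\},\qquad j=0,\dots,h,$$
where the $\kappa_j$ are integers and the sets $Q_j$ are nonempty. We require that $Q_0=\{1,\dots,q\}$, and that each index lies in at most four of $Q_1,\dots,Q_h$. Thus $h\le4q$.

A *flip* leads from one solution to another by changing one variable. The *distance* between two solutions is the least number of flips that lead from one to the other. A solution is *nonconstant* if it contains both a $0$ and a $1$.

**Lemma 4.1** Given a band system and two nonconstant solutions, one can construct in polynomial time a toggle system whose length is the distance between them. It has size $O(q)$, and its weights are bounded by a fixed polynomial in $q$.

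*Proof:* Let $N=\{a_1,\dots,a_q,z_0,\dots,z_h\}$, and let $S_i=\{a_i\}\cup\{z_j:i\in Q_j\}$. Represent a solution $y$ by the set
$$X_y=\{a_i:y_i=1\}\cup\Big\{z_j:\sum_{i\in Q_j}y_i=\kappa_j+1\Big\}.$$
The variable $y_i$ can be raised exactly when $S_i\cap X_y=\emptyset$, and lowered exactly when $S_i\subseteq X_y$. The flip then adds or deletes $S_i$. So flips correspond to toggles. Let $A$ and $Z$ represent the two given solutions. They are nonempty proper subsets of $N$.

To define the weights we use the standard fact that a small set of integers is determined by its power sums. Put $K=h^5+1$ and
$$\omega(z_j)=\sum_{e=0}^{4}j^eK^e\quad(1\le j\le h),\qquad \omega(z_0)=1+\sum_{j=1}^h\omega(z_j),\qquad \omega(a_i)=-\omega(S_i\setminus\{a_i\}).$$
Every move has weight zero. For every solution $y$,
$$\omega(X_y)=\sum_i y_i\,\omega(S_i)-\sum_j\kappa_j\,\omega(z_j).$$
This does not depend on $y$, which proves W2.

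Now let $U$ be a nonempty set of weight zero. The elements $z_j$ have positive weights that total less than $2\omega(z_0)$, and each $a_i$ has weight at most $-\omega(z_0)$. So $U$ contains exactly one element $a_i$. The elements $z_1,\dots,z_h$ together weigh less than $\omega(z_0)$, so $U$ contains $z_0$.

It follows that the sums of $\omega(z_j)$ over $J=\{j\ge1:z_j\in U\}$ and over $J'=\{j\ge1:i\in Q_j\}$ are equal. The base-$K$ digits of these sums are the power sums of $J$ and $J'$ of degrees $0,\dots,4$. Hence $|J|=|J'|\le4$, and Newton's identities give $J=J'$. Thus $U=S_i$, which proves W1. ∎

The next lemma uses a doubling construction of a kind familiar from reconfiguration problems; see, for example, [9].

**Lemma 4.2** For every $d\ge1$ there is a band system with $12d$ variables and two nonconstant solutions whose distance is finite and at least $2^d$.

*Proof:* We first ignore the constraint on $Q_0$. Take $d$ blocks, each with six variables $y_1,\dots,y_6$ and the constraints
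$$y_1+y_2,\ \ y_3+y_4,\ \ y_5+y_6\in\{0,1\},\qquad y_2+y_3,\ \ y_4+y_5\in\{1,2\}.$$
These say that the sequence $(1-y_1,\,y_2,\,1-y_3,\,y_4,\,1-y_5,\,y_6)$ is nonincreasing. Call its number of ones the *position* of the block. A flip changes one position by one. The position is $0$ exactly when $y_1=1$, and $6$ exactly when $y_6=1$. The sums $y_1+y_2$, $y_3+y_4$ and $y_5+y_6$ vanish exactly in positions $1$, $3$ and $5$, respectively.

For every block but the first, let $y'$ denote the variables of the preceding block, and add the constraints
$$y_1+y_2+y_1',\quad y_3+y_4+y_6',\quad y_5+y_6+y_1'\ \in\ \{1,2\}.$$
They say that in positions $1$, $3$ and $5$ the preceding block must be in position $0$, $6$ and $0$, respectively. Even positions impose no condition. Each variable occurs in at most four constraints.

We start with all blocks in position $0$. We end with block $d$ in position $6$ and all others in position $0$.

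This can be done, by induction on $d$. Move block $d$ to position $2$, and use the sequence for $d-1$ blocks to bring block $d-1$ to position $6$. Move block $d$ to position $4$, undo that sequence, and move block $d$ to position $6$.

Conversely, a passage of a block between positions $0$ and $6$, in either direction, visits $1$, $3$ and $5$ in this or the reverse order. It therefore contains two disjoint passages of the preceding block. So at least $6\cdot2^{d-1}$ flips are needed.

Finally, give each variable a new partner variable, and require the sum of all $12d$ variables to lie in $\{6d-1,6d\}$. In the two given solutions, let each partner be the complement of its variable. An old flip is simulated by lowering the member of the pair that equals $1$ and then raising the other. Ignoring the partners turns any new flip sequence into an old one, so the lower bound remains valid. ∎

### 4.2 The lower bounds

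To adjust the demands we use one more operation. *Attaching a leaf* of demand $\beta\ne0$ to a node $v$ means adding a node $v'$ of demand $\beta$, adding arcs $(v,v')$ and $(v',v)$ of cost $1$, and subtracting $\beta$ from $b(v)$.

The new dual feasible trees are the old ones with either new arc added, and the flows on old arcs are unchanged. So every pivot is either an old pivot or an exchange of the two new arcs. If we add $(v,v')$ to $T^0$ and $T^*$, then $T^0$ remains a shortest path tree. The network remains nondegenerate, and parts (b) and (c) of Theorem 3.8 remain true.

**Theorem 4.3** Given a network, a shortest path tree $T^0$, and nodes $s$ and $t$, it is PSPACE-complete to decide whether a tree that joins $s$ to $t$ is reachable from $T^0$. It is also PSPACE-complete to decide whether a given dual feasible tree is reachable from $T^0$. Both statements hold for nondegenerate networks with demands in $\{-1,0,1\}$, the first one with $b(s)=-1$ and $b(t)=1$.

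*Proof:* We can guess the pivots one at a time, storing only the current tree. By Savitch's theorem, both problems are in PSPACE.

Take an instance of token jumping on a graph of maximum degree three, with independent sets of size $\kappa$. We may assume that $\kappa\ge1$ and that the graph has an edge. Introduce a variable for every vertex. Require $y_u+y_v\in\{0,1\}$ for every edge $uv$, and $\sum_v y_v\in\{\kappa-1,\kappa\}$. This is a band system, and the two independent sets are nonconstant solutions. Flips alternately delete and add a vertex, so the distance is finite exactly when the token jumping instance is solvable.

Apply Lemma 4.1 and Theorem 3.8. The resulting demands are polynomially bounded integers. By attaching polynomially many leaves of demand $\pm1$, we can make $b(s)=-1$ and $b(t)=1$, and make the demands of all other old nodes zero.

If the token jumping instance is solvable, then $T^*$ is reachable, and it joins $s$ to $t$. Otherwise no tree that joins $s$ to $t$ is reachable. Theorem 2.3 completes the proof. ∎

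We now come to the main result.

**Theorem 4.4** There are constants $\gamma>0$ and $k_0$ such that the following holds for all $k\ge k_0$ and $n\ge k+2$. There is a nondegenerate network with $n$ nodes, $O(n)$ arcs, integer costs with $O(k)$ bits, and integer demands bounded by a fixed polynomial in $n$. It has a shortest path tree $T^0$ and nodes $s$ and $t$ such that, for $f=0$ and $\Delta=\max_v|b(v)|$:

(a) $e_f(s)=\Delta$ and $e_f(t)=-\Delta$, and every other node satisfies $-\frac{\Delta}{n-k}\le e_f(v)\le\frac23\Delta$.

(b) The total deficit of the nodes other than $t$ is at most $(1+\frac1n)\Delta$.

(c) Some pivot sequence from $T^0$ makes an augmentation from $s$ to $t$ possible, and every such sequence has at least $2^{\gamma k}$ pivots.

*Proof:* By Lemmas 4.1 and 4.2 and Theorem 3.8, there is a network with $n_1\le k-3$ nodes and $O(k)$ arcs that satisfies (c). Its costs have $O(k)$ bits, and its demands $b$ are bounded by a polynomial in $k$. Put
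$$B=\sum_v|b(v)|,\qquad \Delta=nB,\qquad \lambda=n-n_1-2\ \ge\ n-k+1 .$$
Attach to $s$ exactly $\lambda$ leaves, each of demand $(\Delta+b(s))/\lambda$. Attach to $t$ two leaves, each of demand $(b(t)-\Delta)/2$. There are now $n$ nodes, and (c) still holds. The new demands of $s$ and $t$ are $-\Delta$ and $\Delta$.

A leaf at $s$ has positive deficit, at most
$$\frac{(1+1/n)\Delta}{n-k+1}\le\frac{\Delta}{n-k}.$$
A leaf at $t$ has positive excess, at most $(\Delta+B)/2\le2\Delta/3$. Every remaining node has $|b(v)|\le B=\Delta/n$. This proves (a).

The deficits of the nodes other than $t$ total at most $\Delta+B$, which proves (b). Multiplying all demands by $2\lambda$ makes them integral. ∎

On this network, the scaling algorithm of [14] starts with $f=0$ and with the above value of $\Delta$. The only node with excess above $\frac{n-1}{n}\Delta$ is $s$. By Theorem 2.2, at most $m$ pivots join $s$ to a node with deficit above $\Delta/n$. However, the only node with deficit above $\Delta/(n-k)$ is $t$, and joining $s$ to $t$ takes at least $2^{\gamma k}$ pivots. This is superpolynomial as soon as $k/\log n\to\infty$. For fixed $\epsilon>0$, the choice $k=\lfloor\epsilon n/(1+\epsilon)\rfloor$ shows that the threshold $(1+\epsilon)\Delta/n$ can force $2^{\Omega(n)}$ pivots. Part (b) shows that the hypothesis of Theorem 2.2 cannot be weakened even by a factor $1+2/n$.

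With $k=\lfloor n/2\rfloor$, the augmentation from the unique largest excess to the unique largest deficit needs $2^{\Omega(n)}$ pivots. For sparse nondegenerate networks this is best possible up to the constant in the exponent, since no tree can repeat and there are at most $2^m$ trees. Given the small demands, large costs are also unavoidable, because every pivot raises the integer $b\cdot p$ by at least one.

Finally, subdividing the arc $(s,t)$ turns the target into an optimal tree. This is the network form of the wedge operation of Klee and Walkup [12].

**Corollary 4.5** Consider networks with generic costs, polynomially bounded integer demands, and at most two optimal trees. It is PSPACE-complete to decide whether a given optimal tree of such a network is reachable from a given shortest path tree. There are such networks with $n$ nodes and $O(n)$ arcs in which the given optimal tree is reachable, but only with $2^{\Omega(n)}$ pivots.

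*Proof:* Take a network $G$ constructed in the proof of Theorem 4.3, or of Theorem 4.4 with $k=\lfloor n/2\rfloor$. Being nondegenerate, it has a unique optimal tree. Form $G'$ by replacing $(s,t)$ with an arc $(s,z)$ of the same cost and an arc $(z,t)$ of cost zero, where $z$ is a new node of demand zero.

A dual feasible tree of $G$ that contains $(s,t)$ corresponds to one dual feasible tree of $G'$, which contains both new arcs. Any other dual feasible tree of $G$ corresponds to two, obtained by adding either new arc. In the latter case the new arc has zero flow and cannot leave. Hence every pivot of $G'$ corresponds to a pivot of $G$. Conversely, every pivot sequence of $G$ can be carried out in $G'$ among the trees containing $(s,z)$, and also among the trees containing $(z,t)$.

The network $G'$ has at most two optimal trees. Let the target be the one that contains $(z,t)$. Start from the shortest path tree of $G'$ that corresponds to $T^0$; it contains $(s,z)$.

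If $L<\infty$, we can pivot to $T^*$ while keeping $(s,z)$, and then pivot to optimality while keeping $(z,t)$. This reaches the target.

Conversely, in any sequence that reaches the target, the first tree that contains $(z,t)$ also contains $(s,z)$. The corresponding tree of $G$ joins $s$ to $t$, so the sequence has at least $L$ pivots by Theorem 3.8(c). Both claims follow. ∎
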